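# A necessary and sufficient condition for linear convergence of stochastic first order methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which stochastic convex optimization problems can be solved at a linear rate in expectation. Under a moment condition satisfied by every finite sum, this is possible if and only if the objective grows sharply along the subspace spanned by the subgradient noise at a minimizer. Interpolation and sharp minima are the two extreme cases. We assume neither smoothness, nor uniqueness of the minimizer, nor any growth in the remaining directions. Necessity holds for every method that stays consistent under small reweightings of the samples. Sufficiency is proved with a first order method whose oracle complexity is polynomial in the dimension and logarithmic in the accuracy. When the minimizer is unique and the subgradients are bounded, a single parameter-free method converges linearly whenever any consistent method does. Finally, for sharp minima we show that restarts with predetermined stepsizes cannot guarantee an expected error below order $1/n$, whereas a simple adaptive restart attains the optimal dimension-free linear rate.

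## 1 Introduction

Many problems in statistics, machine learning and signal processing ask for the minimizer of an expectation that can only be sampled. Stochastic first order (SFO) methods are the usual tool, and their error typically decays like a power of the number of samples. On some problems it decays exponentially, that is, the convergence is linear.

Two mechanisms for this are known. The first is *interpolation*: all sampled functions share a minimizer, and the objective satisfies a growth condition [1, 13, 17]. The second is a *sharp minimum*, where the noise persists but the objective grows linearly away from the optimal set [5, 22]. Necoara [12] treats both in one framework, with the aim of extending the linear rates of random projection algorithms to general stochastic problems. Necessary conditions are given in [4] and [12, Theorem 2.8], but they concern particular iterations with constant stepsize. In this paper we ask how far linear rates extend when any method is allowed. Under a moment condition, the answer is the inequality
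$$F(x)-F^*\ \ge\ \mu\,\operatorname{dist}(x,\;X^*+S^\perp),$$
where $X^*$ is the optimal set and $S$ is the span of the subgradient noise at a minimizer. For $S=\{0\}$ the inequality is automatic, and for $S=\mathbb R^m$ it says that the minimum is sharp. To our knowledge, neither its necessity nor its sufficiency was known.

The closest results concern sample average approximation, which finds an exact solution of sharp or piecewise linear programs with exponentially high probability [19, 20]. They give sufficient conditions and require solving the sampled problem. Local minimax theory [6, 11, 23] describes individual problems in the regime of polynomial rates, and the exponential regime is mentioned in [23] as outside the analysis of their adaptive algorithm. The exponent of the failure probability at a fixed accuracy is found in [21]. The minibatch ellipsoid method [9] needs batches that grow polynomially with the inverse accuracy, while our batch size need not grow.

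For sharp minima, the bounds of [5, 22] for accuracy $\epsilon$ and failure probability $\delta$ contain the product $\log(1/\epsilon)\log(1/\delta)$. This becomes $\log^2(1/\epsilon)$ when $\delta$ is of order $\epsilon$. A linear rate in expectation is stated in [12, Theorem 3.2]. We show that the scheme proposed there cannot achieve it, and we give one that does.

*Content:* The rest of this section fixes the model and the assumptions. Section 2 proves the characterization. Section 3 gives dimension-free results for restarted methods.

### 1.1 Problem formulation

Let $X\subset\mathbb R^m$ be a known convex body, that is, a compact convex set with nonempty interior. We consider
$$F^*=\min_{x\in X}F(x),\qquad F(x)=\mathbf E[F(x,\xi)],\qquad \xi\sim\mathbf P. \tag{1}$$
Each $F(\cdot,\xi)$ is convex and $G(\xi)$-Lipschitz on a fixed open convex neighborhood of $X$. Each $F(x,\cdot)$ is integrable, and $\mathbf E[G^2]<\infty$. Finite-valued composite functions $f(x,\xi)+g(x,\xi)$ are included. We write $\nabla$ for a subgradient, $\|\cdot\|_2$ for the norm of $L^2(\mathbf P)$, and
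$$\Delta(x)=F(x)-F^*,\qquad \rho(x,z)=\mathbf E|F(x,\xi)-F(z,\xi)|.$$
The function $\rho$ is a pseudometric, and $|F(x)-F(z)|\le\rho(x,z)$.

A *method* is any measurable, possibly randomized, rule that maps $n$ i.i.d. samples to a point $\hat x_n\in X$. It *converges linearly* if $\mathbf E[\Delta(\hat x_n)]\le Cq^n$ for some $C$ and some $q<1$.

We must exclude the rule that outputs a memorized solution. For $r\in(0,1)$, let $\mathcal U_r$ be the set of distributions $\mathbf Q$ with $|d\mathbf Q/d\mathbf P-1|\le r$. Let $F_{\mathbf Q}$, $F^*_{\mathbf Q}$ and $X^*_{\mathbf Q}$ refer to problem (1) under $\mathbf Q$. A method is *locally consistent* if there is $r$ such that, for every $\mathbf Q\in\mathcal U_r$, running it on samples from $\mathbf Q$ gives $F_{\mathbf Q}(\hat x_n)\to F^*_{\mathbf Q}$ in probability. No rate is required.

For example, averaged projected stochastic gradient descent (SGD) with $n$ steps of size $1/\sqrt n$ has expected gap $\mathcal O(n^{-1/2})$ [14], so it is locally consistent. Variance reduced methods that rely on knowing the exact weights of a finite sum lie outside this sampling model.

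### 1.2 Main assumptions

Fix $x^*\in X^*$. Subdifferentiation commutes with expectation [18, Chapter 7]. Hence there is a measurable $h(\xi)\in\partial F(x^*,\xi)$ with $\langle\mathbf E h,x-x^*\rangle\ge0$ for all $x\in X$. Define the noise, the *noise subspace* and a seminorm by
$$s=h-\mathbf Eh,\qquad S=\operatorname{range}\mathbf E[ss^T],\qquad |v|_s=\mathbf E|\langle s,v\rangle|.$$
By equivalence of norms on $S$, both $|v|_s$ and $\|\langle s,v\rangle\|_2$ are comparable to $\|\Pi_Sv\|$, where $\Pi_S$ is the orthogonal projection. The subgradient inequality gives, for $x\in X$,
$$F(x,\xi)=F(x^*,\xi)+\langle s(\xi),x-x^*\rangle+D(x,\xi),\qquad D\ge0,\qquad \mathbf E[D(x,\xi)]=\Delta(x). \tag{2}$$
Consequently,
$$\big|\,\rho(x,z)-|x-z|_s\,\big|\le\Delta(x)+\Delta(z)\qquad\forall x,z\in X. \tag{3}$$

**Assumption 1.1.** *The function $F$ is sharp along the noise, that is, for some $\mu>0$,*
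$$\Delta(x)\ge\mu\operatorname{dist}(x,X^*+S^\perp)\qquad\forall x\in X.$$

**Assumption 1.2.** *For some $K\ge1$,*
$$\|F(x,\cdot)-F(z,\cdot)\|_2\le K\big(\rho(x,z)+\Delta(x)\big)\qquad\forall x,z\in X.$$

With the $L^1$ norm on the left, Assumption 1.2 would hold trivially. It prevents the difference between two points from being carried by arbitrarily rare samples.

**Example 1** [Finite sums and least squares satisfy Assumption 1.2]: If $\xi$ takes finitely many values, each with probability at least $p$, then $K=p^{-1/2}$ works for arbitrary convex components. More generally, the assumption holds if the differences $F(x,\cdot)-F(z,\cdot)$ span a finite-dimensional space. This covers least squares with any deterministic regularizer.

**Example 2** [Both regimes of [12] satisfy both assumptions]: By (2), (3) and $\Delta(z)\le\Delta(x)+\rho(x,z)$, Assumption 1.2 holds whenever $\|D(x,\cdot)\|_2\le K_0\Delta(x)$ for some $K_0$. Note that $D(y,\cdot)=0$ almost surely for $y\in X^*$.

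Suppose first that $\mathbf E\|\nabla F(x,\xi)\|^2\le L\Delta(x)$ and $\Delta(x)\ge\frac\sigma2\operatorname{dist}^2(x,X^*)$. We may take $h=0$, so $S=\{0\}$. Moreover $D(x,\xi)\le\|\nabla F(x,\xi)\|\operatorname{dist}(x,X^*)$, which gives $K_0=\sqrt{2L/\sigma}$.

Suppose instead that $\Delta(x)\ge\mu\operatorname{dist}(x,X^*)$. Then Assumption 1.1 is immediate, and $D(x,\xi)\le(G+\|s\|)\Delta(x)/\mu$.

**Example 3** [A problem outside both regimes]: For $x=(u,v,w)\in[-1,1]^3$ and independent uniform signs $\xi=(\xi',\xi'')$, let
$$F(x,\xi)=\max\{u^4,|v|\}+2\xi'v+\xi''w.$$
The samples have no common minimizer, and $F$ does not even have quadratic growth. With $x^*=0$ and $h=(0,2\xi',\xi'')$ we get $\operatorname{dist}(x,X^*+S^\perp)=|v|$, so both assumptions hold.

### 1.3 Preliminaries

Let $\mathbb B$ be the unit ball. For an ellipsoid $\mathcal E=c+A\mathbb B$, write $\mathcal E[t]=c+tA\mathbb B$. We use the following classical facts (see, e.g., [10] for ellipsoids).

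**Lemma 1.3.**

1. *(John) There is an ellipsoid $\mathcal E_0$ with $\mathcal E_0[1/m]\subseteq X\subseteq\mathcal E_0$.*
2. *Let $\Sigma$ be a simplex of maximal volume in a convex body $W$. Then $\operatorname{vol}W\le m^m\operatorname{vol}\Sigma$, and $\Sigma\subseteq\mathcal E$ implies $W\subseteq\mathcal E[m+1]$.*
3. *(Shallow cut) If the boundary of a halfspace $H$ meets $\mathcal E[1/(2m)]$, then $\mathcal E\cap H$ lies in an explicit ellipsoid of volume at most $e^{-1/(24m)}\operatorname{vol}\mathcal E$.*
4. *(Centerpoint) For any finite list in $\mathbb R^m$, some point belongs to every convex set that contains more than a fraction $m/(m+1)$ of the list.*

Part 2 holds because the points of $W$ have barycentric coordinates in $[-1,1]$. Part 4 follows from Helly's theorem. For part 3, normalize to $\mathcal E=\mathbb B$ and $H\subseteq\{y_1\le\beta\}$ with $\beta=1/(2m)$, and put $t=1/(3m)$. The ellipsoid $\{\|y\|^2+t(y_1+1)(y_1-\beta)\le1\}$ contains $\mathbb B\cap H$. Its squared volume ratio is at most $(1+t\beta+t^2/4)^m/(1+t)\le e^{-t/4}$.

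## 2 Linear convergence of stochastic first order methods

**Theorem 2.1 (Necessary and sufficient conditions for linear convergence).** *Under Assumption 1.2, the following are equivalent.*

- *(a) Some locally consistent method converges linearly.*
- *(b) For some $r>0$, we have $X^*_{\mathbf Q}\cap X^*\ne\emptyset$ for all $\mathbf Q\in\mathcal U_r$.*
- *(c) For some $\kappa\ge1$, we have $\min_{y\in X^*}\rho(x,y)\le\kappa\Delta(x)$ for all $x\in X$.*
- *(d) The function $F$ is sharp along the noise (Assumption 1.1).*

*In that case Algorithm 2.6 below, given only $X$, $K$, $\kappa$ and a positive bound $\epsilon_0\ge2\max\rho$, is locally consistent. It reaches expected gap $\epsilon\le\epsilon_0$ with*
$$\mathcal O\big(K^2\kappa^2\,m^7\log^2(2m)\,\log(2\epsilon_0/\epsilon)\big) \tag{4}$$
*samples, using at most $2m+1$ function values and one subgradient of each. The implications (a)⇒(b)⇒(c)⇔(d) do not need Assumption 1.2.*

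In particular, the validity of Assumption 1.1 does not depend on the choice of $x^*$ and $h$. The bound (4) concerns oracle complexity, and we have not optimized the constants or the power of $m$. Section 2.1 proves necessity, and Sections 2.2–2.4 prove sufficiency.

### 2.1 Necessary conditions

*Proof of (a)⇒(b).* We use a change of measure, as in Bahadur's theory of efficiency [2]. Decrease $r$ so that $(1+r)q<1$, and let $\mathbf Q\in\mathcal U_r$. Then
$$\mathbf E_{\mathbf Q}[\Delta(\hat x_n)]\le(1+r)^nCq^n\to0.$$
By consistency, the continuous nonnegative function $\Delta+F_{\mathbf Q}-F_{\mathbf Q}^*$ tends to zero in probability along $\hat x_n$. It therefore has a zero on the compact set $X$. ∎

*Proof of (b)⇒(c).* Fix $x\in X$. The function $(y,\mathbf Q)\mapsto F_{\mathbf Q}(y)-F_{\mathbf Q}(x)$ is convex and continuous in $y$ on the compact convex set $X^*$, and affine in $\mathbf Q$ on the convex set $\mathcal U_r$. By (b), its minimum over $y$ is nonpositive for each $\mathbf Q$. Ky Fan's minimax theorem gives a single $y\in X^*$ with $F_{\mathbf Q}(y)\le F_{\mathbf Q}(x)$ for all $\mathbf Q\in\mathcal U_r$.

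Put $Z=F(y,\xi)-F(x,\xi)$, and choose $d\mathbf Q/d\mathbf P=1+\frac r2(\operatorname{sign}Z-\mathbf E\operatorname{sign}Z)$. Since $\mathbf EZ=-\Delta(x)$,
$$0\ge\mathbf E_{\mathbf Q}Z\ge-\Delta(x)+\tfrac r2\big(\rho(x,y)-\Delta(x)\big).$$
Thus (c) holds with $\kappa=1+2/r$. ∎

*Proof of (c)⇔(d).* By (3), $\min_{y\in X^*}\rho(x,y)$ and $\min_{y\in X^*}|x-y|_s$ differ by at most $\Delta(x)$. The second minimum is comparable to $\min_{y\in X^*}\|\Pi_S(x-y)\|=\operatorname{dist}(x,X^*+S^\perp)$. ∎

### 2.2 Stochastic level search

Until the end of Section 2.4 we assume (c) and Assumption 1.2. There are two difficulties. First, the noise need not vanish along $X^*$, as in Example 3, so sampled cutting planes need not preserve any fixed minimizer. We handle this with a proximal term in the pseudometric $\rho$. Second, a linear rate allows only a bounded average batch size, so a fixed fraction of the steps may be wrong. We handle this by verifying steps and undoing them.

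Put $\tau=1/(100\kappa)$. For $x\in X$, let $\bar x\in X^*$ satisfy $\rho(x,\bar x)\le\kappa\Delta(x)$, and define
$$\phi_x(z)=F(z)-F(x)+\tau\rho(x,z),\qquad W(x,\epsilon)=\{z\in X:\phi_x(z)\le\epsilon\}.$$
We have $\phi_x(z)=\mathbf E[\psi(F(z,\xi)-F(x,\xi))]$, where $\psi(t)=t+\tau|t|$ is convex and increasing. So $\phi_x$ is convex, and $W(x,\epsilon)$ is a convex body for $\epsilon>0$. Moreover,
$$\phi_x(x)=0,\qquad\phi_x(y)\le\phi_x(z)+\phi_z(y),\qquad\phi_x(\bar x)\le-0.99\,\Delta(x), \tag{5}$$
$$\phi_x(z)+\Delta(x)=\Delta(z)+\tau\rho(x,z)\ge0. \tag{6}$$
The triangle inequality in (5) makes successive level sets nested, as in the proof of Ekeland's principle [7].

A fresh batch of $b$ samples defines the convex function
$$\hat\phi_x(z)=\frac1b\sum_{i=1}^b\psi\big(F(z,\xi_i)-F(x,\xi_i)\big).$$
We call the batch *accurate at* $z\in X$ if
$$|\hat\phi_x(z)-\phi_x(z)|\le0.01\,u,\qquad\text{where } u=\phi_x(z)+2\Delta(x). \tag{7}$$
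By (6), $u\ge\tau(\rho(x,z)+\Delta(x))$. Suppose the samples come from any $\mathbf Q\in\mathcal U_{\tau/400}$, while $\phi_x$, $\rho$ and $\Delta$ still refer to $\mathbf P$. Since $|\psi(t)|\le2|t|$, the bias of $\hat\phi_x(z)$ is at most $u/200$ and its variance is at most $8K^2u^2/(\tau^2b)$. Chebyshev's inequality gives, for fixed $x$ and $z$,
$$\Pr\{\text{(7) fails}\}\le 4\cdot10^5K^2/(\tau^2b). \tag{8}$$
We set
$$N=\lceil24m^2\ln(2000m^6)\rceil,\qquad b=\lceil10^9m^2NK^2/\tau^2\rceil.$$
For $\mathcal E=c+A\mathbb B$, the $2m$ points $c\pm Ae_i/(2m)$ are its *trial points*. Their convex hull $C(\mathcal E)$ contains $\mathcal E[1/(2m^2)]$. The next routine is a sampled version of shallow cut rounding [10].

**Algorithm 2.2** (Search$(x,\mathcal E,\lambda)$). Starting from $\mathcal E$, repeat the following on the current ellipsoid.

1. If a trial point $z$ is outside $X$, choose a halfspace containing $X$ with $z$ on its boundary, and go to step 4.
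2. Draw a fresh batch. If $\hat\phi_x\le\lambda$ at all trial points, *succeed* and return the current ellipsoid.
3. Otherwise take a trial point $z$ with $\hat\phi_x(z)>\lambda$, and choose the halfspace $\{y:\langle\nabla\hat\phi_x(z),y-z\rangle\le0\}$. If this subgradient is zero, choose any halfspace with $z$ on its boundary.
4. Cut the ellipsoid with the chosen halfspace as in Lemma 1.3(3). After $N$ cuts, *fail*.

**Lemma 2.3.** *Let $\Gamma\subseteq X$ be a polytope. Suppose that every batch in a call is accurate at its trial points and at the vertices of $\Gamma$.*

1. *If the call returns $\mathcal E'$, then $C(\mathcal E')\subseteq X$ and $\phi_x\le(\lambda+0.02\Delta(x))/0.99$ on $C(\mathcal E')$.*
2. *If $1.01\phi_x+0.02\Delta(x)\le\lambda$ on $\Gamma$, then every chosen halfspace contains $\Gamma$. If also $\Gamma\subseteq\mathcal E$ and $\operatorname{vol}\mathcal E<(2000m^6)^m\operatorname{vol}\Gamma$, then the call succeeds.*

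*Proof.* Part 1 follows from (7) and convexity. In part 2, (7) gives $\hat\phi_x\le\lambda$ at the vertices of $\Gamma$, and the halfspace of step 3 contains $\{\hat\phi_x\le\lambda\}$. So no cut removes a point of $\Gamma$. After $N$ cuts the volume would be at most $(2000m^6)^{-m}\operatorname{vol}\mathcal E<\operatorname{vol}\Gamma$, which is impossible. ∎

### 2.3 Verified proximal steps

A *state* is a triple $(x,\mathcal E,\epsilon)$ with $x\in X$ and $\epsilon>0$. It is *good* if
$$\Delta(x)\le\epsilon,\qquad W(x,\epsilon)\subseteq\mathcal E,\qquad W(x,\epsilon)\text{ contains a translate of }\mathcal E[1/(16m^3)].$$

**Algorithm 2.4** (Epoch from the state $(x,\mathcal E,\epsilon)$).

1. Call Search$(x,\mathcal E,-\epsilon/2)$. Let $x^+$ be the center of the returned ellipsoid, or $x^+=x$ if the call fails.
2. Call Search$(x^+,\mathcal E[3m^2],\epsilon/2)$. *Reject* unless $x^+\in\mathcal E$ and the call returns an ellipsoid $\mathcal E'\subset\operatorname{int}\mathcal E[3m^2]$.
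3. Call Search$(x^+,\mathcal E',-2\epsilon/3)$. *Reject* if it succeeds. Otherwise return the state $(x^+,\mathcal E'[8m],3\epsilon/4)$.

For the analysis only, let $\Sigma$ and $\Gamma_2$ be simplices of maximal volume in $W(x,\epsilon)$ and $W(x^+,\epsilon/4)$, respectively. Put
$$\Gamma_1=0.99\,\bar x+0.01\,\Sigma,\qquad\Gamma_3=0.99\,\overline{x^+}+0.01\,C(\mathcal E').$$
All these choices are made measurably. We call an epoch *accurate* if every batch of call $i$ is accurate at its trial points and at the vertices of $\Gamma_i$, and every batch of call 2 is also accurate at $\overline{x^+}$.

These are at most $15mN$ conditions, and each concerns a point determined before the batch is drawn. By (8), whatever the past,
$$\Pr\{\text{the epoch is not accurate}\}\le1/(160m). \tag{9}$$
The main point of the next theorem is that its first part assumes nothing about the input state.

**Theorem 2.5.** *In an accurate epoch:*

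1. *any returned state is good;*
2. *if the input state is good, there is no rejection and $\phi_x(x^+)\le0$.*

*Proof.* Write $\Delta^+=\Delta(x^+)$.

*Part 1.* Let $H$ be the intersection of the halfspaces chosen in call 2. Since $x^+\in X$ and $\hat\phi_{x^+}(x^+)=0$, we have $x^+\in H\cap\mathcal E$. Also $H\cap\mathcal E[3m^2]\subseteq\mathcal E'\subset\operatorname{int}\mathcal E[3m^2]$. The convex set $H$ thus meets $\mathcal E[3m^2]$ but not its boundary, so
$$x^+\in H\subseteq\mathcal E'. \tag{10}$$
This step does not use accuracy. By (5) and Lemma 2.3,
$$\overline{x^+}\in H,\qquad\phi_{x^+}\le(0.5\epsilon+0.02\Delta^+)/0.99\ \text{ on }C(\mathcal E'). \tag{11}$$

Suppose that $\Delta^+>3\epsilon/4$. Then $\phi_{x^+}\le\Delta^+$ on $C(\mathcal E')$, so (5) and convexity give $\phi_{x^+}\le-0.97\Delta^+$ on $\Gamma_3$. Hence, on $\Gamma_3$,
$$1.01\phi_{x^+}+0.02\Delta^+\le-0.95\Delta^+<-2\epsilon/3.$$
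Moreover $\Gamma_3\subseteq\mathcal E'$ and $\operatorname{vol}\mathcal E'\le(200m^2)^m\operatorname{vol}\Gamma_3$. By Lemma 2.3(2), call 3 succeeds and the epoch rejects, a contradiction. Therefore $\Delta^+\le3\epsilon/4$.

Put $W^+=W(x^+,3\epsilon/4)$. By (11), $W^+\supseteq C(\mathcal E')\supseteq\mathcal E'[1/(2m^2)]$, which is the required inner inclusion. Lemma 2.3(2) and (10) give $\Gamma_2\subseteq\mathcal E'$, so $W(x^+,\epsilon/4)\subseteq\mathcal E'[m+1]$ by Lemma 1.3(2). For $y\in W^+$, the point $y'=x^++(y-x^+)/3$ lies in $W(x^+,\epsilon/4)$. Thus
$$y=3y'-2x^+\in\mathcal E'[3m+5]\subseteq\mathcal E'[8m],$$
and the returned state is good.

*Part 2.* Write $W=W(x,\epsilon)$. If call 1 succeeds, Lemma 2.3(1) gives $\phi_x(x^+)\le-0.48\epsilon$, and then $\Delta^+\le0.52\epsilon$ by (6).

Call 1 does succeed when $\Delta(x)>0.6\epsilon$. Indeed, $\Gamma_1\subseteq W\subseteq\mathcal E$ and $\operatorname{vol}\mathcal E\le(1600m^4)^m\operatorname{vol}\Gamma_1$, while on $\Gamma_1$
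$$1.01\phi_x+0.02\Delta(x)\le-0.96\Delta(x)+0.0101\epsilon<-\epsilon/2.$$
In all cases, therefore, $\Delta^+\le0.6\epsilon$ and $\phi_x(x^+)\le0$. By (5),
$$x^+\in W(x^+,\epsilon)\subseteq W\subseteq\mathcal E. \tag{12}$$

Next, $\phi_{x^+}(x)=\phi_x(x^+)+2(F(x)-F(x^+))\le2\epsilon$, so $\phi_{x^+}\le3\epsilon$ on $W$ by (5). It follows that $x^++(W-x^+)/12\subseteq W(x^+,\epsilon/4)$, and hence
$$\operatorname{vol}\mathcal E[3m^2]\le(3m^2\cdot16m^3\cdot12\cdot m)^m\operatorname{vol}\Gamma_2=(576m^6)^m\operatorname{vol}\Gamma_2.$$
Since $\Gamma_2\subseteq\mathcal E$ by (12), Lemma 2.3(2) shows that call 2 succeeds.

By Lemma 2.3(1) and (12), $\mathcal E'[1/t]\subseteq C(\mathcal E')\subseteq\mathcal E$ for $t=2m^2$. Let $c'$ be the center of $\mathcal E'$. The identity
$$c'+tv=\tfrac{t+1}2(c'+v)-\tfrac{t-1}2(c'-v)$$
gives $\mathcal E'\subseteq\mathcal E[2m^2]$, so step 2 does not reject.

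Finally, success of call 3 would give a point where $\phi_{x^+}\le(-2/3+0.012)\epsilon/0.99<-\Delta^+$. This contradicts (6). ∎

### 2.4 Convergence rates

We combine the epochs by backtracking, an idea from noisy binary search [8].

**Algorithm 2.6.** Given $n$, let $T$ be the largest even integer with $6NbT\le n$. If $T=0$, return any point of $X$. Otherwise put $J=\lfloor(T/2)^{1/3}\rfloor$.

1. Obtain $x_0$ from $T$ steps of averaged SGD. Place $(x_0,\mathcal E_0,\epsilon_0)$ at the bottom of a stack, with $\mathcal E_0$ from Lemma 1.3(1).
2. For $t=1,\dots,T$, run an epoch from the top state, using batch size $J^2b$ if $t\le J$ and $b$ otherwise. Push the returned state. On rejection, remove the top state instead, unless it is the bottom one. Let $y_t$ be the point of the resulting top state.
3. Return a centerpoint $\hat x_n$ of $y_{T/2+1},\dots,y_T$.

At most $T+3Nb(T+J^3)\le n$ samples are used. The SGD phase and the enlarged first batches are needed only for local consistency.

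**Theorem 2.7 (Linear convergence).** *If the samples come from any $\mathbf Q\in\mathcal U_{\tau/400}$, in particular from $\mathbf P$, then*
$$\mathbf E_{\mathbf Q}[\Delta(\hat x_n)]\le2\epsilon_0\,e^{-T/(80m)}.$$

*Proof.* Let $I_t$ count the inaccurate epochs among the first $t$, and put $\alpha=1/(40m)$. By (9) and the exponential Markov inequality,
$$\Pr\{I_t\ge\alpha t\}\le e^{-\alpha t}\big(1+(e-1)\alpha/4\big)^t\le e^{-\alpha t/2}. \tag{13}$$

The bottom state is good, because $\Delta\le\epsilon_0$ and $W(x_0,\epsilon_0)=X$. By Theorem 2.5, a rejection at a good state is itself an inaccurate epoch. A rejection at any other state removes a state that was pushed by an inaccurate epoch. Different rejections are charged in this way to different epochs, so there are at most $I_t$ rejections up to time $t$.

Give the bottom state height $0$. After epoch $t$, the top has height at least $t-2I_t$. A state at height $k$ has $\epsilon=(3/4)^k\epsilon_0$.

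Suppose that $I_T<\alpha T$. For all but $2I_T$ indices $t>T/2$, epoch $t$ is accurate and does not reject. It then pushes a good state, so $\Delta(y_t)\le(3/4)^{0.45T}\epsilon_0$. The exceptions form a fraction less than $4\alpha<1/(m+1)$ of the list. Sublevel sets are convex, so the centerpoint satisfies the same bound. On the complementary event we use $\Delta\le\epsilon_0$ and (13). ∎

Taking $T$ of order $m\log(2\epsilon_0/\epsilon)$ gives (4). The next result completes the proof of Theorem 2.1. It needs a separate argument because $X^*_{\mathbf Q}$ may be a proper subset of $X^*$.

**Theorem 2.8 (Local consistency).** *For samples from any $\mathbf Q\in\mathcal U_{\tau/400}$, Algorithm 2.6 satisfies $F_{\mathbf Q}(\hat x_n)\to F_{\mathbf Q}^*$ in probability.*

*Proof.* All limits are in probability. The SGD phase gives $F_{\mathbf Q}(x_0)\to F^*_{\mathbf Q}$. Since
$$F_{\mathbf Q}(x)-F^*_{\mathbf Q}\ge F_{\mathbf Q}(x)-F_{\mathbf Q}(\bar x)\ge\Delta(x)-\tfrac{\tau}{400}\rho(x,\bar x)\ge\tfrac12\Delta(x),$$
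we also have $\Delta(x_0)\to0$. As $|F_{\mathbf Q}(x)-F_{\mathbf Q}(z)|\le2\rho(x,z)$, it suffices to prove $\rho(x_0,\hat x_n)\to0$.

By (8) and (13), the event
$$\{I_J=0\ \text{ and }\ I_t<\alpha t\text{ for all }J<t\le T\}$$
has probability at least $1-1/J-\sum_{t>J}e^{-\alpha t/2}$, which tends to one. We work on this event. Theorem 2.5 and (5) give $\phi_{x_0}(y_J)\le0$. By (6), both $\Delta(y_J)$ and $\rho(x_0,y_J)$ tend to zero.

Let $\omega(\mathcal E)$ be the diameter of $\mathcal E$ in the seminorm $|\cdot|_s$. In a good state, (3) and (6) give $|z-x|_s\le3\epsilon/\tau$ on $W(x,\epsilon)$. Hence $\omega(\mathcal E)\le96m^3\epsilon/\tau$. For any two adjacent states in the stack, the test in step 2 ensures that $\omega$ grows by a factor of at most $24m^3$ from the lower to the upper one. By the same test and (10), both of their points lie in the ellipsoid of the lower state.

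The points $y_{t-1}$ and $y_t$ are equal or belong to two adjacent states. The lower of these has height at least $t-1-2I_t$, and there is a good state at most $I_t$ positions below it. Therefore, for $t>J$,
$$|y_t-y_{t-1}|_s\le\frac{96m^3\epsilon_0}{\tau}\Big(\frac34\Big)^{t-1-3I_t}(24m^3)^{I_t}\le c\Big(\frac34\Big)^t(57m^3)^{\alpha t}\le c\,e^{-t/6},$$
where $c$ does not depend on $n$ or $t$.

The output is a convex combination of points $y_t$ with $t>J$, so $|\hat x_n-y_J|_s\to0$. Theorem 2.7 gives $\Delta(\hat x_n)\to0$. By (3), $\rho(\hat x_n,y_J)\to0$, and the triangle inequality finishes the proof. ∎

### 2.5 A parameter-free method

We now remove the need to know the constants, or even whether a linear rate is possible.

**Algorithm 2.9.** Put $\ell=\lceil\ln n\rceil$, $n_0=\lfloor n/8\rfloor$ and $n_k=\lfloor n/(8k^2)\rfloor$ for $1\le k\le\ell$.

1. Obtain $z_0$ from $n_0$ steps of averaged SGD.
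2. For $1\le k\le\ell$, obtain $z_k$ from Algorithm 2.6 with budget $n_k$ and $K=\kappa=\epsilon_0=k$.
3. Set $w_\ell=z_\ell$. For $k=\ell-1,\dots,0$, let $w_k$ be whichever of $w_{k+1}$ and $z_k$ has the smaller average loss on $n_k$ fresh samples. Return $w_0$.

Fewer than $n$ samples are used in total.

**Theorem 2.10 (Linear convergence whenever possible).** *On every problem (1), Algorithm 2.9 has expected gap $\mathcal O(n^{-1/2})$. Suppose in addition that Assumption 1.2 holds, that $G$ is bounded, and that $\rho$ vanishes on $X^*\times X^*$. If any locally consistent method converges linearly, then so does Algorithm 2.9.*

*Proof.* The last comparison gives
$$\mathbf E\Delta(w_0)\le\mathbf E\Delta(z_0)+\operatorname{diam}(X)\|G\|_2/\sqrt{n_0},$$
which proves the first claim.

For the second, condition (c) holds by Theorem 2.1. Put $Z_x=F(x,\xi)-F(x^*,\xi)$. Since $\rho$ vanishes on $X^*\times X^*$,
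$$\mathbf E|Z_x|\le\kappa\Delta(x),\qquad\|Z_x\|_2\le K\kappa\Delta(x).$$
By (3), $|x-x^*|_s\le(\kappa+1)\Delta(x)$. The vector $s$ is bounded and lies in $S$ almost surely, so (2) gives $Z_x\ge-c_1\Delta(x)$ for a constant $c_1$.

If $\Delta(x)>0$, the variable $Z_x/\Delta(x)+c_1$ is thus nonnegative, with second moment at most $v=(K\kappa+c_1)^2$. Let $\hat Z_x$ be the average of $n_k$ copies of $Z_x$. Chernoff's bound, with $e^{-t}\le1-t+t^2/2$ for $t\ge0$, gives
$$\Pr\{\hat Z_x<\Delta(x)/2\}\le e^{-n_k/(8v)}.$$
This also holds when $\Delta(x)=0$, since then $Z_x=0$ almost surely.

In comparison $k$, outside an event of probability $2e^{-n_k/(8v)}$, we therefore have $\Delta(w_k)\le2\hat Z_{w_k}\le2|\hat Z_x|$ for both $x\in\{w_{k+1},z_k\}$. Consequently,
$$\mathbf E\Delta(w_k)\le2\kappa\min\{\mathbf E\Delta(w_{k+1}),\,\mathbf E\Delta(z_k)\}+2e^{-n_k/(8v)}\max\Delta. \tag{14}$$
Fix an integer $k^*\ge\max\{K,\kappa,2\max\rho\}$. For large $n$ we have $k^*<\ell$, and $\mathbf E\Delta(z_{k^*})$ decays exponentially in $n$ by Theorem 2.7. It remains to apply (14) for $k=k^*,\dots,0$, a number of times that does not depend on $n$. ∎

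The hypothesis on $\rho$ holds when the minimizer is unique, and also under interpolation. For any finite family of convex functions, it holds for almost every choice of weights. Indeed, the optimal value is concave in the weights, and the loss vector of each minimizer is a supergradient. These vectors coincide wherever the optimal value is differentiable.

### 2.6 Interpolation and sharp minima revisited

In two common situations, Theorem 2.1 shows that the known mechanism is the only possible one.

**Corollary 2.11.** *Let Assumption 1.2 hold.*

1. *If the covariance of $h$ is nonsingular, a locally consistent method can converge linearly if and only if $\Delta(x)\ge\mu\operatorname{dist}(x,X^*)$ on $X$ for some $\mu>0$.*
2. *If $F$ is differentiable and $X^*\subset\operatorname{int}X$, a locally consistent method can converge linearly if and only if $x^*$ minimizes $F(\cdot,\xi)$ almost surely.*

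*Proof.* Part 1 is the case $S=\mathbb R^m$. In part 2, interpolation allows the choice $h=0$, so Assumption 1.1 holds.

Conversely, let Assumption 1.1 hold, and suppose that $S$ contains a unit vector $v$. Let $y$ maximize $\langle v,\cdot\rangle$ over $X^*$. Then $\operatorname{dist}(y+tv,X^*+S^\perp)\ge t$, whereas $\Delta(y+tv)=o(t)$ as $t\downarrow0$. This is a contradiction. Thus $S=\{0\}$, and $h=\mathbf Eh=\nabla F(x^*)=0$ almost surely. ∎

Part 2 obtains the common minimizer of [12, Theorem 2.8] for every locally consistent method. It needs no Lipschitz gradient, no quadratic growth and no hypothesis on the projections of the iterates. It also shows that growth conditions are not needed for a linear rate under interpolation.

**Remark 2.12.** Assumption 1.2 cannot simply be dropped from the guarantee for our algorithms. Let $\xi$ be uniform on $X=[-1,1]$, let $\theta\in[0,1/2]$, and put
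$$F_\theta(x,\xi)=\max\{0,\operatorname{sign}(\xi)(x-\theta-\xi)\}.$$
Interpolation holds, $\kappa=1$, and $\Delta(x)=(x-\theta)^2/4$ for $|x-\theta|\le1$. For two parameters at distance $t$, the laws of the sampled function are at total variation distance $t$. With $n=\lfloor1/(2t)\rfloor$, any method that sees only the sampled functions has expected gap at least $t^2/64$ on one of the two problems. A given bound $Cq^n$ can therefore hold for only finitely many $\theta$. Hence such a method converges linearly for at most countably many $\theta$.

Some dependence on the dimension is also unavoidable. Deterministic problems have $K=\kappa=1$ and require order $m\log(1/\epsilon)$ evaluations in the worst case [15].

## 3 Restarted stochastic first order methods

When the minimum is sharp in all directions, cheap iterations suffice and the dimension disappears. In this section $X$ is closed and convex, possibly unbounded, and $X^*\ne\emptyset$. We assume
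$$\Delta(x)\ge\mu\,d(x)\quad\forall x\in X,\qquad\text{where } d(x)=\operatorname{dist}(x,X^*). \tag{15}$$
We allow any random step $x\mapsto x^+\in X$ that satisfies, for every stepsize $\gamma>0$ and every $y\in X^*$,
$$\mathbf E\|x^+-y\|^2\le\|x-y\|^2-2\gamma\Delta(x)+\gamma^2\mathcal B^2,\qquad\mathbf E\|x^+-x\|^2\le\gamma^2\mathcal B^2. \tag{16}$$

If $\mathbf E\|\nabla F(x,\xi)\|^2\le B^2$, projected SGD satisfies (16) with $\mathcal B=B$. For finite-valued $F=f+g$ on $\mathbb R^m$ with also $\|\nabla g\|\le B_g$, the stochastic proximal gradient (SPG) and stochastic proximal point (SPP) steps of [12] satisfy it with $\mathcal B=B+2B_g$. The first inequality comes from the proofs of [12, Theorems 2.2 and 2.4], which apply to any $y\in X^*$. The second follows from nonexpansiveness of proximal maps.

We first show that the stepsizes must depend on the observations.

**Theorem 3.1 (Sublinear convergence with predetermined stepsizes).** *Fix $n\ge1$. On $\mathbb R$, let $F(x,\xi)=|x|+\xi x$, where $\xi=\pm2n$ with probability $1/(8n^2)$ each and $\xi=0$ otherwise. Then $\mu=1$ and $B^2=2$. Let*
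$$\hat x=1-\sum_{t=1}^n a_t(\sigma_t+\xi_t),$$
*where the $a_t\ge0$ are deterministic and the $\sigma_t\in[-1,1]$ are arbitrary random variables. Then $\mathbf E\Delta(\hat x)\ge1/(12n)$.*

*Proof.* Put $a=\sum_ta_t$. First, $\mathbf E|\hat x|\ge\mathbf E\hat x\ge1-a$. Next, consider the event that $\xi_t=-2n$ and all other samples vanish. It has probability at least $3/(32n^2)$, and on it $\hat x\ge2na_t-a$. These $n$ events are disjoint, so
$$\mathbf E|\hat x|\ge\frac3{32n^2}\sum_t(2na_t-a)=\frac{3a}{32n}.$$
The larger of the two bounds is at least $3/(32n+3)\ge1/(12n)$. ∎

Started from $1$ with $g=0$, both SPG and SPP produce outputs of this form under any predetermined stepsizes, averaging and restarts. Hence the expectation bound of [12, Theorem 3.2] does not hold in the sharp case $\nu=1$. Its proof uses a bound on the expected gap as if it bounded the distance along every trajectory. The following rule restores the linear rate. It is related to the distance diagnostic of [16] and to stochastic trust region updates [3].

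**Algorithm 3.2.** Choose $x_0\in X$ and any $R_0>0$, and put $k=\lceil4\cdot10^4\mathcal B^2/\mu^2\rceil$. For $j\ge0$, take $k$ steps from $x_j$ with stepsize $\gamma=2R_j/(k\mu)$, and call the last iterate $x_{j+1}$. Set $R_{j+1}=2R_j$ if $\|x_{j+1}-x_j\|\ge R_j/2$, and $R_{j+1}=R_j/2$ otherwise.

**Theorem 3.3 (Linear convergence with adaptive restarts).** *Under (15) and (16), for every $j\ge0$,*
$$\mathbf E[d(x_j)]\le3\Big(\frac34\Big)^j\Big(\frac{R_0}{32}+\frac{d(x_0)^2}{R_0}\Big).$$

*Proof.* Put $V_j=R_j/32+d(x_j)^2/R_j$, so that $d(x_j)\le3V_j$. We condition on the past at the start of epoch $j$ and show that $\mathbf EV_{j+1}\le\frac34V_j$.

Let $\eta=1/200$, and let $u_t$ be the distance to $X^*$ after $t$ inner steps, divided by $R_j$. Write $\mathbf E_t$ for the conditional expectation given these steps. Since $\gamma\mathcal B\le2\eta R_j/\sqrt k$, (15) and (16) give
$$\mathbf E_t[u_{t+1}^2]\le u_t^2-\frac{4u_t}k+\frac{4\eta^2}k,\qquad\mathbf E_t[(u_{t+1}-u_t)^2]\le\frac{4\eta^2}k.$$
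The drift $\beta_t=\mathbf E_t[u_{t+1}-u_t]$ is therefore always at most $2\eta$. Because $2u_t(u_{t+1}-u_t)\le u_{t+1}^2-u_t^2$, it is at most $-1/k$ whenever $u_t\ge2\eta^2$.

Consider the martingale $M_t=u_t-u_0-\sum_{i<t}\beta_i$, and let $M^*=\max_{t\le k}|M_t|$. Doob's inequality gives $\mathbf E[(M^*)^2]\le16\eta^2$. If $u_t\ge2\eta^2$ for all $t<k$, then $u_k\le u_0-1+M^*$. Otherwise, starting from the last $t<k$ with $u_t<2\eta^2$, we get $u_k\le2\eta^2+2\eta+2M^*$. In both cases, with $Y=4\eta+2M^*$,
$$u_k\le(u_0-1)_++Y,\qquad\mathbf E[Y^2]\le144\eta^2. \tag{17}$$

*Case $u_0\le1$.* Iterate (16) with $y$ equal to the projection of $x_j$ onto $X^*$. This gives $\mathbf E\|x_{j+1}-y\|^2\le(u_0^2+4\eta^2)R_j^2$, and hence $\mathbf E\|x_{j+1}-x_j\|^2\le(4u_0^2+8\eta^2)R_j^2$. So the radius doubles with probability at most $16u_0^2+32\eta^2$. By (17),
$$\frac{\mathbf EV_{j+1}}{R_j}\le\frac1{32}\Big(\frac12+24u_0^2+48\eta^2\Big)+288\eta^2\le\frac34\Big(\frac1{32}+u_0^2\Big).$$

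*Case $u_0>1$.* By (17), $\|x_{j+1}-x_j\|/R_j\ge u_0-u_k\ge1-Y$. The radius can therefore be halved only if $Y>1/2$, and then $u_k\le2u_0Y$. Also $\mathbf E[u_k^2]\le(u_0-1+12\eta)^2\le u_0^2$. Thus
$$\frac{\mathbf EV_{j+1}}{R_j}\le\frac1{16}+\frac12u_0^2+8u_0^2\,\mathbf E[Y^2]\le\frac34u_0^2.\qquad∎$$

Choosing $\gamma=d(x)/\mathcal B$ in (16) shows that $\Delta(x)\le\mathcal B\,d(x)$, so the function values converge at the same rate. By Markov's inequality, distance $\epsilon$ is reached with probability $1-\delta$ after
$$\mathcal O\Big(\frac{\mathcal B^2}{\mu^2}\Big(\log\frac{3V_0}\epsilon+\log\frac1\delta\Big)\Big)$$
steps. For convex problems, this replaces the product of logarithms in [5, 22] by their sum, using only second moments.

The rate in expectation is optimal up to the constant in the exponent. Take $F(x,\xi)=\xi x$ on $[-1,1]$, where $\xi=\pm1$ has mean $\mu$ or $-\mu$ and $\mu\le1/2$. Here $\mathcal B=1$, and the two laws have Kullback–Leibler divergence at most $3\mu^2$. By the Bretagnolle–Huber inequality, every method has $\mathbf E[d(\hat x_n)]\ge\frac14e^{-3n\mu^2}$ on one of the two problems. They have $K=1$ and $\kappa=1/\mu$, so the factor $\kappa^2$ in (4) is also necessary.

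**Conclusions:** Under Assumption 1.2, a locally consistent method can solve a stochastic convex problem at a linear rate exactly when the objective is sharp along the noise. A first order method then attains a linear rate for an arbitrary optimal set. For sharp minima, doubling and halving the stepsize gives the optimal dimension-free rate. Two questions remain open: the best power of the dimension in (4), and whether Theorem 2.10 holds when the noise does not vanish along $X^*$.
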